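\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\calo{\mathcal{O}}
\def\cala{\mathcal{A}}
\def\calh{\mathcal{H}}
\def\calp{\mathcal{P}}
\def\cale{\mathcal{E}}
\def\rr{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Res{\mathrm{Re}\,}
\def\Ims{\mathrm{Im}\,}
\def\<{\langle}
\def\>{\rangle}
\def\vp{\varepsilon}
\def\wt{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Simultaneous internal stabilization of compact families of Oseen--Stokes equations by Stratonovich noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\calo_0$ be any nonempty open subset of a smooth bounded domain of $\rr^d$, $d=2,3$. Given a compact set of viscosities and steady $C^1$ base flows, we construct a single Stratonovich noise feedback which stabilizes each of the corresponding Oseen--Stokes systems with probability one, at a prescribed exponential rate. The feedback is linear, static and of finite rank. It is driven by one Brownian motion, and it measures and acts only in $\calo_0$. The result rests on a general criterion. A compact family of finite-dimensional systems, or of parabolic systems with numerical range in a fixed parabola, is exponentially stabilized in a moment of small order by one linear time-invariant compensator with multiplicative white noise if and only if each member is stabilizable and detectable. Without the noise this criterion is false.
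\end{abstract}
\end{frontmatter}

\section{Introduction and statement of the problem}

We study the stabilization of the Oseen--Stokes system
\begin{equation}\label{e1}
\begin{array}{l}
\dfrac{\partial X}{\partial t}-\nu\Delta X+(f\cdot\nabla)X+(X\cdot\nabla)g=\nabla p+u\quad\mbox{in }(0,\infty)\times\calo,\\[2mm]
\nabla\cdot X=0,\qquad X|_{\partial\calo}=0,\qquad X(0)=x,
\end{array}
\end{equation}
when its coefficients are unknown. The set $\calo\subset\rr^d$, $d=2,3$, is open, bounded, connected and smooth. All we know about $\theta=(\nu,f,g)$ is that it does not depend on time and belongs to a given compact set
$$\Theta\subset(0,\infty)\times C^1(\overline\calo;\rr^d)\times C^1(\overline\calo;\rr^d).$$
The main example is the closure of the set $L^{-1}\le\nu\le L$, $\|f\|_{C^2}\le L$, $\|g\|_{C^2}\le L$, with $L$ arbitrarily large. It contains the linearizations $f=g=X_e$ of the Navier--Stokes equation
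\begin{equation}\label{e2}
\frac{\partial X}{\partial t}-\nu\Delta X+(X\cdot\nabla)X=\nabla p+f_e,\qquad\nabla\cdot X=0,\qquad X|_{\partial\calo}=0,
\end{equation}
at all steady flows $X_e$ which obey these bounds.

Given a nonempty open set $\calo_0\subset\calo$, we look for a controller
\begin{equation}\label{e3}
u=R(X)\circ\dot\beta,\qquad R(X)=\sum_{j=1}^M b_j\int_{\calo_0}X\cdot c_j\,d\xi,\qquad b_j,c_j\in C_c^\infty(\calo_0;\rr^d),
\end{equation}
where $\beta$ is a real Brownian motion and $\circ$ denotes the Stratonovich product. We prove that there is one such controller which stabilizes \eqref{e1} for every $\theta\in\Theta$. Thus, within a priori bounds, a linearized flow can be stabilized from an arbitrarily small region without knowing the viscosity or the base flow, and without any measurement outside that region.

Controllers of Stratonovich type supported in $\calo_0$ were introduced by Barbu \cite{B1}, after the Ito controllers of \cite{B2}, \cite{BDP}. The controller of \cite{B1} is built from eigenfunctions of one known Oseen operator. It uses the velocity in all of $\calo$, and the number of its Brownian motions grows with the number of unstable modes. Its basis is the theorem of Arnold, Crauel and Wihstutz \cite{ACW}, \cite{A}. A main attraction of that theorem is that the noise depends on the system only through its intensity. Its extensions to partial differential equations \cite{CR}, \cite{FL} use noise acting in the whole domain, and independence of the model is lost in the localized construction of \cite{B1}. We recover it here on compact families.

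For deterministic control of Oseen systems, robustness is known within a margin around a nominal model \cite{H}, \cite{BHW}. Finite ensembles and adaptive strategies for uncertain linear systems are studied in \cite{GKR1}, \cite{GKR2}. Simultaneous stabilization by a linear time-invariant controller is often impossible, even for two finite-dimensional plants (see \cite{BGMR}). The known linear remedies use a clock: periodic or periodically sampled controllers handle finite families \cite{KPT}, \cite{ZB} and compact families of finite-dimensional plants \cite{M}. The controller \eqref{e3} has constant coefficients, and its closed loop is a time-homogeneous linear Markov process. We show that white noise is enough to remove every obstruction to the simultaneous stabilization of a compact family (Theorem \ref{t2}). To our knowledge, this is new even in finite dimension.

The mechanism can be seen on the equation $\dot Y=Y+\theta u$, $\theta=\pm1$. Let $u=z+u_1$, where $z$ tracks $Y$ and $u_1$ is a train of very short pulses. Then $\dot Y-Y=\theta z+\theta u_1$. A sampler which reads this signal at Poisson times almost never meets a pulse, and so it reads $\theta z$. If the pulses are proportional to these readings, the plant receives the feedback $-k\theta^2Y$, whose sign is correct for both values of $\theta$. The rare readings which do meet a pulse ruin the first moment, but hardly affect the Lyapunov exponent. The proof extends this mechanism to parabolic systems, generates the sampler from a Brownian motion, and stores the state of the controller in the fluid.

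\section{The common stabilizing noise controller}

Let $H$ and $V$ be the closures of the divergence free fields of $C_c^\infty(\calo;\rr^d)$ in $L^2$ and $H^1_0$, and let $P$ be the Leray projector. We write $\<\cdot,\cdot\>$ and $|\cdot|$ for the $L^2$ scalar product and norm, and $b\otimes c=\<\cdot,c\>b$. The Oseen--Stokes operator $\cala_\theta$ is the operator in $H$ associated with the form
$$a_\theta(v,w)=\int_\calo\big(\nu\nabla v:\nabla w+(f\cdot\nabla)v\cdot w+(v\cdot\nabla)g\cdot w\big)\,d\xi,\qquad v,w\in V.$$
The closed loop system \eqref{e1}, \eqref{e3} is $dX+\cala_\theta X\,dt=PRX\circ d\beta$, that is,
\begin{equation}\label{e4}
dX+\cala_\theta X\,dt=\tfrac12(PR)^2X\,dt+PRX\,d\beta,\qquad X(0)=x.
\end{equation}
It has a unique mild solution with continuous paths in $H$ (see \cite{DZ}). Our main result is the following.

\begin{theorem}\label{t1}
Let $\Theta$ be compact, let $\calo_0\subset\calo$ be open and nonempty, and let $\gamma>0$. There are an operator $R$ of the form \eqref{e3} and constants $\alpha\in(0,1)$, $C>0$ such that, for all $\theta\in\Theta$ and $x\in H$, the solution of \eqref{e4} satisfies
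\begin{equation}\label{e5}
\E\sup_{t\ge0}\big(e^{\gamma t}|X(t)|\big)^\alpha\le C|x|^\alpha .
\end{equation}
In particular, $|X(t)|=O(e^{-\gamma t})$ with probability one.
\end{theorem}

We deduce it from an abstract result. Let $\calh$ be a real separable Hilbert space, complexified in spectral arguments, and let $\Theta$ now be any compact metric space. Set
$$\calp_\kappa=\{\mu^2;\ |\Ims\mu|\le\kappa\}=\{\lambda;\ (\Ims\lambda)^2\le4\kappa^2(\Res\lambda+\kappa^2)\}.$$
We consider closed, densely defined operators $A_\theta$, $\theta\in\Theta$, with the following property.
\begin{itemize}
\item[(i)] {\it For some $\kappa>0$, the spectrum and the numerical range of every $A_\theta$ lie in $\calp_\kappa$. For $s>\kappa^2$, the operator $(s+A_\theta)^{-1}$ is compact and norm continuous in $\theta$.}
\end{itemize}
Then $\|(\lambda-A_\theta)^{-1}\|\le1/\mathrm{dist}(\lambda,\calp_\kappa)$. The semigroup $S_\theta(t)=e^{-tA_\theta}$ is analytic, satisfies $\|S_\theta(t)\|\le e^{\kappa^2t}$, and is compact and norm continuous in $\theta$ for $t>0$. Property (i) persists, with a larger $\kappa$, if we adjoin finitely many coordinates or add a bounded operator depending continuously on $\theta$. It holds for compact sets of matrices. It also holds for $\cala_\theta$, because
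\begin{equation}\label{e6}
\Res a_\theta(v,v)\ge c|\nabla v|^2-C|v|^2,\qquad|\Ims a_\theta(v,v)|\le C(|\nabla v|+|v|)|v| .
\end{equation}

The admissible actuators and sensors form two linear subspaces $\mathcal B,\mathcal C$ of $C(\Theta;\calh)$. We usually omit the argument $\theta$. A {\it white noise compensator} is given by $b_1,\dots,b_n\in\mathcal B$, $c_1,\dots,c_n\in\mathcal C$ and real $n\times n$ matrices $F,G$ independent of $\theta$. Its closed loop is
\begin{equation}\label{e7}
\dot Y+A_\theta Y=\sum_{j=1}^nz_jb_j,\qquad dz=\big(Fz+(\<Y,c_j\>)_{j=1}^n\big)dt+Gz\,d\beta .
\end{equation}
Passing to the Stratonovich form only changes $F$.

A family of time-homogeneous Markov systems with state $Z$ is called {\it $\gamma$-stable} if there are $\alpha\in(0,1)$, $\gamma'>\gamma$ and $C$ such that
$$\E|Z(t)|^\alpha\le Ce^{-\alpha\gamma't}|Z(0)|^\alpha$$
for all $t\ge0$, all $\theta$ and all deterministic $Z(0)$. The systems below satisfy $\E|Z(t)|\le C|Z(0)|$ on bounded time intervals, uniformly in $\theta$. By the Markov property, $\gamma$-stability is therefore equivalent to the existence of $\alpha\in(0,1)$ and $T>0$ such that
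\begin{equation}\label{e8}
\sup_\theta\ \sup_{Z(0)\ne0}\ |Z(0)|^{-\alpha}\,\E|Z(T)|^\alpha<e^{-\alpha\gamma T}.
\end{equation}

\begin{theorem}\label{t2}
Assume {\rm(i)} and let $\gamma>0$. There is a white noise compensator for which the family \eqref{e7} is $\gamma$-stable if and only if the following holds.
\begin{itemize}
\item[\rm(ii)] For each $\theta$, no eigenvector of $A_\theta^*$ with eigenvalue in $\{\Res\lambda\le\gamma\}$ is orthogonal to all $b(\theta)$, $b\in\mathcal B$, and no eigenvector of $A_\theta$ with eigenvalue in that half-plane is orthogonal to all $c(\theta)$, $c\in\mathcal C$.
\end{itemize}
\end{theorem}

Condition (ii) is the Hautus test for stabilizability and detectability at rate $\gamma$, applied to each system separately. Theorem \ref{t2} is proved in Section 3.

\subsection{The proof of Theorem \ref{t1}}

We create a small obstacle inside $\calo_0$ by a strong friction, as in the penalization method \cite{ABF}. Theorem \ref{t2} is applied to the flow outside the obstacle, and the variables $z_j$ are stored as amplitudes of small eddies inside it. Finally, all the drift terms are produced by the Stratonovich correction.

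Each of these steps is an approximation of an equation of the form
\begin{equation}\label{e9}
X(t)=S_\theta(t)x+\int_0^tS_\theta(t-s)\mathsf FX(s)\,ds+\int_0^tS_\theta(t-s)\mathsf GX(s)\,d\beta(s).
\end{equation}
Here $\mathsf F,\mathsf G$ are bounded. The operators $S_\theta(t)$, $t>0$, are compact, norm continuous in $(\theta,t)$, and obey the semigroup law. We do not require $S_\theta(0+)=I$.

\begin{lemma}\label{l3}
Let $(S^n,\mathsf F_n,\mathsf G_n)$ and $(S,\mathsf F,\mathsf G)$ be such data, with norms bounded uniformly in $n$, $\theta$ and $t\in(0,T]$. Assume that $\sup_\theta\|S^n_\theta(t)-S_\theta(t)\|\to0$ for each $t>0$, and that $\mathsf F_n\to\mathsf F$, $\mathsf G_n\to\mathsf G$ in the weak operator topology. Then
$$\sup_\theta\sup_{|x|=1}\E|X_n(T)-X(T)|^2\to0.$$
In particular, if \eqref{e8} holds for the limit, then it holds for large $n$.
\end{lemma}

\begin{proof}
By Picard iteration, $X_n(T)$ is a series of iterated integrals with respect to $ds$ and $d\beta$. There are $2^j$ integrals of order $j$, with kernels
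$$S^n_\theta(T-s_j)K_jS^n_\theta(s_j-s_{j-1})\cdots K_1S_\theta^n(s_1)x,\qquad K_i\in\{\mathsf F_n,\mathsf G_n\}.$$
The $L^2(\Omega)$ norm of each is at most $C^j$ times the $L^2$ norm of its kernel on the simplex, and hence at most $C^{j+1}/\sqrt{j!}$. It is therefore enough to prove that the kernels converge in operator norm, uniformly in $\theta$, when $0<s_1<\dots<s_j<T$. Replace $S^n_\theta$ by $S_\theta$ and write $S_\theta(\tau)=S_\theta(\tau/2)^2$. Each $K_i$ now stands between two compact operators which range over norm compact sets. This turns weak convergence into uniform norm convergence.
\end{proof}

\noindent{\it Step 1. The flow outside the obstacle.}
Fix a ball $D$ with center $\xi_0$ and $\overline D\subset\calo_0$. The domain $\calo_1=\calo\setminus\overline D$ is smooth and connected. Let $H_1$, $V_1$, $\cala^1_\theta$ be the corresponding spaces and Oseen--Stokes operators. Extending by zero, we have $H_1\subset H$ and $V_1=\{v\in V;\ v=0\mbox{ in }D\}$. Let $P_1$ be the orthogonal projector onto $H_1$, and take
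$$\mathcal B=\mathcal C=P_1C_c^\infty(\calo_0\setminus\overline D;\rr^d).$$
As in \cite{B1}, we use unique continuation for the stationary Oseen system (\cite{FLe}; see also \cite{LUW}, \cite{B3}). It states that a solution of
$$-\nu\Delta v+(h\cdot\nabla)v+Qv=\nabla q,\qquad\nabla\cdot v=0,$$
in a connected open set, with a bounded field $h$ and a bounded matrix $Q$, is zero if it vanishes in a nonempty open subset. This applies to the eigenvectors of $\cala^1_\theta$ and of its adjoint, so (ii) holds for every rate.

Choose a nonzero divergence free field $\phi\in C_c^\infty(\{|\xi|<1\};\rr^d)$. The fields $\phi,\Delta\phi,\partial_1\phi,\dots,\partial_d\phi$ are linearly independent, as their Fourier transforms show. Their span therefore contains a field $\psi$ such that
\begin{equation}\label{e10}
\<\phi,\psi\>=1,\qquad\<\Delta\phi,\psi\>=\<\partial_i\phi,\psi\>=0,\quad i=1,\dots,d.
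\end{equation}
Define the continuous function
$$\ell(\theta)=\int\big[(Df(\xi_0)\xi\cdot\nabla)\phi+Dg(\xi_0)\phi\big]\cdot\psi\,d\xi .$$
Apply Theorem \ref{t2} to $\cala^1_\theta-\ell(\theta)$ with the rate $\gamma+\max|\ell|$, and multiply the solutions by $e^{-\ell(\theta)t}$. We obtain $n$, $F$, $G$ and $b_j,c_j\in C_c^\infty(\calo_0\setminus\overline D;\rr^d)$ such that
\begin{equation}\label{e11}
\dot Y+\cala^1_\theta Y=\sum_jz_jP_1b_j,\qquad dz+L_\theta z\,dt=\big(Fz+(\<Y,c_j\>)_j\big)dt+Gz\,d\beta
\end{equation}
is $\gamma$-stable when $L_\theta=\ell(\theta)I$.

Let $e$ be a unit vector. For small $\rho>0$ and $j=1,\dots,n$, set $\xi_j=\xi_0+3j\rho e$ and
$$\phi_j=\rho^{-d/2}\phi\big((\cdot-\xi_j)/\rho\big),\qquad\psi_j=\rho^{-d/2}\psi\big((\cdot-\xi_j)/\rho\big),\qquad\ell_j(\theta)=a_\theta(\phi_j,\psi_j).$$
These fields are supported in $D$, and the supports are disjoint for different $j$. By \eqref{e10}, the viscous term of $\ell_j$ vanishes, and $f$ may be replaced by $f-f(\xi_j)$ in the convection term. The derivatives of $f$ and $g$ are equicontinuous over $\Theta$, so $\ell_j\to\ell$ uniformly on $\Theta$ as $\rho\to0$. By Lemma \ref{l3}, we can fix $\rho$ so that \eqref{e11} is $\gamma$-stable with $L_\theta=\mathrm{diag}(\ell_j(\theta))$.

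For $v\in H$, let $z(v)=(\<v,\psi_j\>)_j$ and
\begin{align*}
S^\infty_\theta(t)v&=e^{-t\cala^1_\theta}P_1v+\sum_je^{-t\ell_j(\theta)}z_j(v)\phi_j,\\
\mathsf Fv&=\sum_jz_j(v)Pb_j+\sum_j\big((Fz(v))_j+\<v,c_j\>\big)\phi_j,\qquad\mathsf Gv=\sum_j(Gz(v))_j\phi_j .
\end{align*}
The solution of \eqref{e9} with these data is $Y+\sum z_j\phi_j$, where $(Y,z)$ solves \eqref{e11} from $(P_1x,z(x))$. It therefore satisfies \eqref{e8} for some $\alpha$ and $T$.

\medskip\noindent{\it Step 2. Penalization.}
Let $\Pi=\sum_j\phi_j\otimes\psi_j$, which is a projector, and set
$$\cala^k_\theta=\cala_\theta+kP{\bf1}_D(I-\Pi)=\cala_\theta+kP{\bf1}_D-k\Pi,\qquad k>0.$$
We claim that $e^{-t\cala^k_\theta}\to S^\infty_\theta(t)$ as $k\to\infty$, in the sense of Lemma \ref{l3}. Introduce the equivalent scalar product
$$[v,w]=\<(I-\Pi)v,(I-\Pi)w\>+z(v)\cdot z(w)=\<v,\Gamma w\>.$$
Since $\<P{\bf1}_D(I-\Pi)v,\psi_j\>=\<(I-\Pi)v,\psi_j\>=0$, we have
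\begin{equation}\label{e12}
[\cala^k_\theta v,v]=a_\theta(v,\Gamma v)+k\int_D|(I-\Pi)v|^2d\xi .
\end{equation}
The range of $\Gamma-I$ lies in the span of the test fields $\phi_j,\psi_j$, so $|a_\theta(v,(\Gamma-I)v)|\le C|v|^2$. By \eqref{e6}, the operators $\cala^k_\theta$ satisfy (i) for $[\cdot,\cdot]$, with $\kappa$ independent of $k$. This gives the uniform bounds. We enlarge $\kappa$ so that $\calp_\kappa$ also contains the spectra of $\cala^1_\theta$ and $L_\theta$.

Let $\lambda\notin\calp_\kappa$, $k_m\to\infty$, $\theta_m\to\theta$, and let $h_m\to h$ weakly in $H$. By \eqref{e12}, the vectors $v_m=(\cala^{k_m}_{\theta_m}-\lambda)^{-1}h_m$ are bounded in $V$, and $(I-\Pi)v_m\to0$ in $L^2(D)$. Hence they are relatively compact in $H$, and every limit point has the form $Y+\sum z_j\phi_j$ with $Y\in V_1$. The penalty term is orthogonal in $H$ to $V_1$ and to each $\psi_j$. Testing the equation with these fields and passing to the limit, we get
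$$(\cala^1_\theta-\lambda)Y=P_1h,\qquad(\ell_j(\theta)-\lambda)z_j=\<h,\psi_j\>.$$
This determines the limit. Since $h_m$ was only weakly convergent, the resolvents converge in norm, uniformly in $\theta$. The Dunford integral over $\partial\calp_{\kappa+1}$ gives the claim.

By Lemma \ref{l3}, we can fix $k$ so that
\begin{equation}\label{e13}
dX+\cala_\theta X\,dt=\mathsf F_1X\,dt+\mathsf GX\,d\beta
\end{equation}
satisfies \eqref{e8} with $\mathsf F_1=\mathsf F+k\Pi-kP{\bf1}_D$. Let $\mathcal R$ be the algebra of all operators $PR$ with $R$ as in \eqref{e3}. It contains $\mathsf F$, $\mathsf G$ and $\Pi$. Multiplication by ${\bf1}_D$ is a strong limit of orthogonal projectors onto finite-dimensional subspaces of $C_c^\infty(D;\rr^d)$. By Lemma \ref{l3} again, \eqref{e13} satisfies \eqref{e8} for some $\mathsf F_1\in\mathcal R$.

\medskip\noindent{\it Step 3. Removal of the drift.}
We add noise in high modes, whose martingale part disappears in the limit while its Ito correction survives. For transport noise, this idea appears in \cite{G}, \cite{FL}. Write
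$$2\mathsf F_1-\mathsf G^2=\sum_{i=1}^qPb_i'\otimes c_i',\qquad b_i',c_i'\in C_c^\infty(\calo_0;\rr^d).$$
Take an orthonormal sequence of divergence free fields $e_m\in C_c^\infty(\calo_0;\rr^d)$, and set
$$U_m=\sum_{i=1}^qe_{m+i}\otimes c_i',\qquad U'_m=\sum_{i=1}^qPb_i'\otimes e_{m+i},\qquad R_m=\mathsf G+U_m+U_m'\in\mathcal R.$$
The operators $R_m$ are uniformly bounded and converge weakly to $\mathsf G$. In the expansion of $R_m^2$ we have $\mathsf G^2+U_m'U_m=2\mathsf F_1$. The terms $\mathsf GU_m$ and $U'_m\mathsf G$ tend to zero in norm. Every other term begins with $U_m$ or ends with $U_m'$, and so tends weakly to zero. Hence $\frac12R_m^2\to\mathsf F_1$ weakly. By Lemma \ref{l3}, system \eqref{e4} with $PR=R_m$ is $\gamma$-stable for large $m$.

Finally, the maximal inequality for stochastic convolutions gives $\E\sup_{[0,1]}|X|^2\le C|x|^2$, uniformly in $\theta$. By the Markov property,
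$$\E\sup_{[j,j+1]}|X|^\alpha\le Ce^{-\alpha\gamma'j}|x|^\alpha,\qquad\gamma'>\gamma.$$
Multiplying by $e^{\alpha\gamma(j+1)}$ and summing over $j$, we obtain \eqref{e5}.\qed

\section{The design of the white noise compensator}

This section proves Theorem \ref{t2}. The necessity of (ii) is immediate. If $A_\theta^*v=\lambda v$ and $v$ is orthogonal to the actuators, then $|\<Y(t),v\>|=e^{-t\Res\lambda}|\<Y(0),v\>|$. If $A_\theta v=\lambda v$ and $v$ is orthogonal to the sensors, then the real and imaginary parts of $(e^{-\lambda t}v,0)$ solve \eqref{e7}. In both cases $\gamma$-stability forces $\Res\lambda>\gamma$.

Assume now (i) and (ii). We call a map $E\in C(\Theta;L(\calh))$ {\it stabilizing} if no $A_\theta+E_\theta$ has spectrum in $\{\Res\lambda\le\gamma\}$. By (i) and compactness, the resolvents of $A_\theta+E_\theta$ are then bounded on this half-plane, uniformly in $\theta$. Hence the stabilizing maps form an open set, and each of them satisfies
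$$\|e^{-t(A_\theta+E_\theta)}\|\le Ce^{-\gamma't}\quad\mbox{for some }\gamma'>\gamma.$$
Denote by $\cale$ the linear span, with constant coefficients, of the maps
$$\theta\mapsto S_\theta(t)(b\otimes c)S_\theta(t'),\qquad t,t'>0,\ b\in\mathcal B,\ c\in\mathcal C.$$
In Sections 3.1 and 3.2 we find a stabilizing element of $\cale$ for an enlarged plant. It still involves the unknown semigroup. In Sections 3.3 and 3.4 we implement it without knowing $\theta$, first by Poisson sampling and then by white noise.

\subsection{A feedback which is polynomial in the responses}

A {\it response} is a function $\theta\mapsto\<(s+A_\theta)^{-1}b,c\>$ with $s>\kappa^2$, $b\in\mathcal B$, $c\in\mathcal C$. The use of gains which are polynomial in input--output data goes back to the periodic controllers of Miller \cite{M}.

\begin{lemma}\label{l4}
There is a stabilizing map given by a finite sum
\begin{equation}\label{e14}
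E_\theta=\sum_iE^i_\theta,\qquad E^i_\theta=m_{i1}(\theta)\cdots m_{il_i}(\theta)\,S_\theta(t_i)(b_i\otimes c_i)S_\theta(t_i'),
\end{equation}
where $l_i\ge0$, $t_i,t_i'>0$, $b_i\in\mathcal B$, $c_i\in\mathcal C$, and the $m_{il}=\<(s_{il}+A_\theta)^{-1}b_{il},c_{il}\>$ are responses with pairwise distinct $s_{il}$.
\end{lemma}

\begin{proof}
Condition (ii) holds with some $\gamma_1>\gamma$ in place of $\gamma$. Otherwise, by (i), a sequence of normalized eigenvectors violating it for $\gamma_1\downarrow\gamma$ would have a subsequence converging to an eigenvector which violates (ii).

For $a\in(\gamma,\gamma_1)$, let $\Theta_a$ be the open set of those $\theta$ for which $A_\theta$ has no eigenvalue with real part $a$. On $\Theta_a$, the Riesz projector $\Pi^a_\theta$ for the eigenvalues with $\Res\lambda<a$ has finite rank and is continuous. The finite-dimensional Hautus test shows that
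\begin{equation}\label{e15}
\begin{array}{l}
\mbox{the vectors }S_\theta(t)\Pi_\theta^ab\ \ (t>0,\ b\in\mathcal B)\mbox{ span }\mathrm{Ran}\,\Pi^a_\theta,\\[1mm]
\mbox{the functionals }\<S_\theta(t)\,\cdot\,,c\>\ \ (t>0,\ c\in\mathcal C)\mbox{ separate its points.}
\end{array}
\end{equation}
The same is true on each root space. Hence the eigenvalues with $\Res\lambda<\gamma_1$ are exactly the points of this half-plane at which one of the functions $\lambda\mapsto\<(A_\theta-\lambda)^{-1}b,c\>$ has a pole.

The responses need not determine $\theta$. Call two parameters equivalent if all their responses agree. The quotient of $\Theta$ is a compact Hausdorff space. By analytic continuation, equivalent parameters have the same eigenvalues in $\{\Res\lambda<\gamma_1\}$. Thus the sets $\Theta_a$, which cover $\Theta$, are unions of classes. Choose a finite partition of unity $\chi_j$, constant on classes, with $\mathrm{supp}\,\chi_j\subset\Theta_{a_j}$, and set
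$$Q_\theta=(\gamma+\kappa^2+1)\sum_j\chi_j(\theta)\Pi^{a_j}_\theta .$$
The operator $Q_\theta$ acts on each root space of $A_\theta$ as a nonnegative scalar, equal to $\gamma+\kappa^2+1$ when $\Res\lambda\le\gamma$. It vanishes on the kernel of the largest projector which occurs in the sum. So $Q$ is stabilizing.

We show that, on each class $\Theta'\subset\Theta_a$, the map $\Pi=\Pi^a$ is a uniform limit of elements of $\cale$. By \eqref{e15}, at one point of $\Theta'$ we can write
\begin{equation}\label{e16}
\Pi_\theta=\sum_jS_\theta(t_j)\Pi_\theta(b_j\otimes c_j)\Pi_\theta S_\theta(t_j').
\end{equation}
By \eqref{e15} again, at any point of $\Theta'$ this identity is equivalent to the relations
$$\<S_\theta(t+t')\Pi_\theta b,c\>=\sum_j\<S_\theta(t'+t_j)\Pi_\theta b_j,c\>\,\<S_\theta(t_j'+t)\Pi_\theta b,c_j\>$$
for all $t,t',b,c$. Each number $\<S_\theta(t)\Pi_\theta b,c\>$ is a contour integral of $e^{-\lambda t}\<(\lambda-A_\theta)^{-1}b,c\>$, and so is constant on $\Theta'$. Hence \eqref{e16} holds on all of $\Theta'$.

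For $\theta\in\Theta'$, the spectrum of $S_\theta(1)$ consists of a fixed finite set outside the circle of radius $e^{-a}$ and a subset of a fixed smaller disc. By Runge's theorem, there are real polynomials $q_n$ with $q_n(S_\theta(1))\to\Pi_\theta$ uniformly on the compact set $\Theta'$. Substitution in the right hand side of \eqref{e16} gives the approximation.

Therefore, given $\vp>0$, each class has an element of $\cale$ whose distance to $Q$ is less than $\vp$ on that class. Since the quotient map is closed, the inequality persists on an open union of classes. We patch these elements by a second partition of unity which is constant on classes. By the Stone--Weierstrass theorem, the functions of this partition are uniform limits of polynomials in the responses. Thus $Q$ is a uniform limit of maps \eqref{e14}, and one of them is stabilizing. A small perturbation makes the $s_{il}$ distinct.
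\end{proof}

\subsection{The responses as measurements of an enlarged plant}

For each pair $j=(i,l)$ in \eqref{e14}, adjoin an unstable mode $z_j$ which drives the plant:
\begin{equation}\label{e17}
\dot Y+A_\theta Y=\sum_jz_jb_j,\qquad\dot z_j=s_jz_j .
\end{equation}
This defines a family $\widehat A_\theta$ on $\calh\times\rr^q$ satisfying (i), with semigroups $\widehat S_\theta$. Give it the actuators $\mathcal B\times\rr^q$ and the sensors $\mathcal C\times\rr^q$, and let $\widehat\cale$ be the corresponding space $\cale$. A compensator for this family, together with the modes $z_j$, is a compensator for the original family.

\begin{lemma}\label{l5}
The space $\widehat\cale$ contains a stabilizing map for $\widehat A_\theta$.
\end{lemma}

\begin{proof}
In the coordinates $\wt Y=Y-\sum_jz_j(s_j+A_\theta)^{-1}b_j$ and $z$, we have $\widehat A_\theta=A_\theta\oplus\mathrm{diag}(-s_j)$. The numbers $e^{s_j}$ are distinct and exceed $e^{\kappa^2}\ge\|S_\theta(1)\|$. By Runge's theorem, the projectors onto the coordinates $\wt Y$ and $z_j$ are limits of polynomials in $\widehat S_\theta(1)$, uniformly on $\Theta$. The closure of $\widehat\cale$ is therefore invariant under multiplication by these projectors on either side.

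On the $z_j$ axis of the new coordinates, the sensor $(c_j,0)$ takes the value $m_j(\theta)z_j$. It follows that the closure of $\widehat\cale$ contains every constant linear feedback which reads the quantities
$$y_{i0}=\<S_\theta(t_i')\wt Y,c_i\>,\qquad z_{il},\qquad y_{il}=m_{il}(\theta)z_{il}\quad(1\le l\le l_i),$$
and which acts on the coordinates $z_{il}$ separately, and on $\wt Y$ along the vectors $S_\theta(t_i)b_i$. For $\Lambda>2\gamma$, choose the feedback whose closed loop is
$$\dot z_{il}=\Lambda(y_{i,l-1}-z_{il}),\qquad\frac{d\wt Y}{dt}+A_\theta\wt Y=-\sum_iy_{il_i}S_\theta(t_i)b_i .$$
An eigenvalue $\lambda$ with $\Res\lambda\le\gamma$ would give a nonzero element of the kernel of
$$A_\theta-\lambda+\sum_i\Big(\frac\Lambda{\Lambda-\lambda}\Big)^{l_i}E^i_\theta .$$
Since $|\Lambda/(\Lambda-\lambda)|\le2$, this operator is invertible for $\lambda$ outside a bounded subset of the half-plane which is independent of $\Lambda$ and $\theta$. On that subset, its difference from $A_\theta+E_\theta-\lambda$ tends uniformly to zero as $\Lambda\to\infty$. By Lemma \ref{l4}, the feedback is stabilizing for large $\Lambda$. So is any sufficiently close element of $\widehat\cale$.
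\end{proof}

\subsection{Implementation by Poisson sampling}

A polynomial in $A_\theta$ can be applied without knowing $\theta$, by differentiating in time. We shall therefore replace $S_\theta(t_i)$ by polynomials. This produces very large transients after each pulse. The essential point is that their logarithms have an integrable bound which is independent of the degree. The proof uses the classical link between weighted approximation and quasi-analyticity (see \cite{K}).

\begin{lemma}\label{l6}
Assume {\rm(i)} and let $t_0,T>0$. There are real polynomials $p_n$ and numbers $\vp_n\to0$ such that
$$\|p_n(A_\theta)S_\theta(\tau)-S_\theta(t_0+\tau)\|\le\vp_ne^{\omega(\tau)},\qquad\theta\in\Theta,\ 0<\tau\le T,$$
where
$$\omega(\tau)=2\tau^{-1/2}+\frac1{\tau\log^2(e+\tau^{-1/2})}\ \in L^1(0,T).$$
\end{lemma}

\begin{proof}
Let $W(y)=\exp(y/\log(e+y))$ and $\Sigma=\{|\Ims\mu|\le\kappa+1\}$. We first show that $e^{-t_0\mu^2}/W(|\mu|)$ lies in the closed span of the functions $\mu^n/W(|\mu|)$ in $C_0(\Sigma)$. Let $m$ be a complex measure on $\Sigma$ with $\int W(|\mu|)\,d|m|<\infty$ and with all moments equal to zero. Set $h(x)=\int e^{ix\mu}dm(\mu)$ for $x\in\rr$. All derivatives of $h$ vanish at $0$. Treating $y\le n^3$ and $y>n^3$ separately, we find
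$$|h^{(n)}(x)|\le Ce^{(\kappa+1)|x|}\sup_{y\ge0}\frac{y^n}{W(y)}\le Ce^{(\kappa+1)|x|}\big(Cn\log(n+2)\big)^n .$$
Since $\sum1/(n\log(n+2))=\infty$, the Denjoy--Carleman theorem gives $h\equiv0$. Integrating against $e^{-x^2/4t_0}$, we get $\int e^{-t_0\mu^2}dm=0$. The assertion follows from the Hahn--Banach theorem.

By symmetry, the approximating polynomials can be taken real and even. Thus
$$|p_n(\mu^2)-e^{-t_0\mu^2}|\le\vp_n'W(|\mu|)\quad\mbox{on }\Sigma,\qquad\vp_n'\to0.$$
On the curve $\lambda=(x+i(\kappa+1))^2$, $x\in\rr$, the resolvent of $A_\theta$ has norm at most $1$. The Dunford integral over this curve bounds the norm in the statement by
$$C\vp_n'\int_0^\infty(1+x)W(x)e^{-\tau x^2}dx\le C\vp_n'\exp\sup_{x\ge0}\Big(\frac{2x}{\log(e+x)}-\tau x^2\Big).$$
Considering $x\le\tau^{-1/2}$ and $x>\tau^{-1/2}$, we see that the supremum is at most $\omega(\tau)$.
\end{proof}

\begin{lemma}\label{l7}
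There are $r>0$, $b_j\in\mathcal B$, $c_j\in\mathcal C$ and matrices $F,J$ such that, for a Poisson process $N$ of rate $r$, the following family is $\gamma$-stable:
\begin{equation}\label{e18}
\dot Y+A_\theta Y=\sum_jz_jb_j,\qquad dz=\big(Fz+(\<Y,c_j\>)_j\big)dt+Jz(t-)\,dN .
\end{equation}
\end{lemma}

\begin{proof}
We work with the family \eqref{e17} and drop the hats. By Lemma \ref{l5}, there is a stabilizing map
$$E_\theta=\sum_jS_\theta(t_j)(b_j\otimes c_j)S_\theta(t_j').$$
Fix $T$ so that $\|e^{-T(A_\theta+E_\theta)}\|\le\eta:=e^{-\gamma T}/3$ for all $\theta$. The Poisson points cut $[0,T]$ into intervals of lengths $\tau_0,\dots,\tau_{N(T)}$. Consider the random operator
\begin{equation}\label{e19}
U=S_\theta(\tau_{N(T)})(I-E_\theta/r)\cdots S_\theta(\tau_1)(I-E_\theta/r)S_\theta(\tau_0).
\end{equation}
If $U(s)$ denotes the analogous product on $[0,s]$, then
$$U=e^{-T(A_\theta+E_\theta)}-\frac1r\int_0^Te^{-(T-s)(A_\theta+E_\theta)}E_\theta U(s-)\,d(N(s)-rs).$$
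The rank of $E_\theta$ is bounded, and $\E\|U(s)\|^2\le C\,\E(1+C/r)^{2N(T)}\le C$ for $r\ge1$. So the squared Hilbert--Schmidt norm of the last term has mean $O(1/r)$. By Jensen's inequality, we can fix $r$ so large that
\begin{equation}\label{e20}
\sup_\theta\E\log(\eta+\|U\|)<-\gamma T .
\end{equation}

We now modify $U$ twice. For a function $\omega_1\ge0$ on $(0,T]$, we have
$$\E\sum_k\omega_1(\tau_k)\le\omega_1(T)+(2r+r^2T)\int_0^T\omega_1(\tau)\,d\tau .$$
By dominated convergence, \eqref{e20} therefore holds for $U_n$ with large $n$, provided that
\begin{equation}\label{e21}
\sup_\theta\|U_n-U\|\to0\ \mbox{ a.s.},\qquad\log\|U_n\|\le\sum_k\omega_1(\tau_k)\ \mbox{ for a fixed }\omega_1\in L^1(0,T).
\end{equation}

First replace $S_\theta(t_j)$ and $S_\theta(t_j')$ in $E_\theta$ by the polynomials of Lemma \ref{l6}. The resulting expression for $E_\theta$ is only formal. The product \eqref{e19} is nevertheless well defined, because we can assign to each polynomial the adjacent factor $S_\theta(\tau_k/2)$. Lemma \ref{l6} gives \eqref{e21} with $\omega_1(\tau)=2\omega(\tau/2)+C$. We thus fix real polynomials $p_j,p_j'$ such that \eqref{e20} holds with $E_\theta$ replaced by $\sum_jp_j(A_\theta)(b_j\otimes c_j)p_j'(A_\theta)$. Denote this product again by $U$.

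Next we replace the polynomials by fast filters. Let $2q$ exceed all their degrees. Let $\sigma$ run over the numbers $l(1\pm i)$ with $1\le l\le q$, and $\sigma'$ over those with $q<l\le2q$. For large $\mu>0$, expand in partial fractions
$$\rho_j(\lambda)=\frac{p_j(\lambda)}{\prod_\sigma(1-\lambda/\mu\sigma)}=\sum_\sigma\frac{h_{j\sigma}}{\mu\sigma-\lambda},\qquad
\rho_j'(\lambda)=\frac{p_j'(\lambda)}{\prod_{\sigma'}(1-\lambda/\mu\sigma')}=\sum_{\sigma'}\frac{h'_{j\sigma'}}{\mu\sigma'-\lambda}.$$
The coefficients grow at most polynomially in $\mu$. Consider the system
\begin{equation}\label{e22}
\begin{array}{l}
\displaystyle\dot Y+A_\theta Y=\sum_{j,\sigma}h_{j\sigma}v_{j\sigma}b_j,\qquad\dot w_{j\sigma'}=-\mu\sigma'w_{j\sigma'}+\<Y,c_j\>,\\[4mm]
\displaystyle dv_{j\sigma}=-\mu\sigma v_{j\sigma}\,dt-\frac1r\sum_{\sigma'}h'_{j\sigma'}w_{j\sigma'}\,dN .
\end{array}
\end{equation}
Variables with conjugate indices are taken conjugate, so this is a real system of the form \eqref{e18}. Set
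\begin{align*}
\wt Y&=Y+\sum_{j,\sigma}h_{j\sigma}v_{j\sigma}(\mu\sigma-A_\theta)^{-1}b_j,\\
\wt w_{j\sigma'}&=w_{j\sigma'}-\<(\mu\sigma'-A_\theta)^{-1}\wt Y,c_j\>+\sum_{l,\sigma}\frac{h_{l\sigma}\<(\mu\sigma-A_\theta)^{-1}b_l,c_j\>}{\mu(\sigma'-\sigma)}\,v_{l\sigma}.
\end{align*}
These resolvents are $O(1/\mu)$ by (i). Differentiation shows that the variables $(\wt Y,v,\wt w)$ decouple between jumps. The first evolves by $S_\theta(\tau)$, and the others by the factors $e^{-\mu\sigma\tau}$, $e^{-\mu\sigma'\tau}$, of modulus at most $e^{-\mu\tau}$. A jump acts as $I-E^\mu_\theta/r$, where the $(\wt Y,\wt Y)$ block of $E^\mu_\theta$ is
$$\sum_j\rho_j(A_\theta)(b_j\otimes c_j)\rho_j'(A_\theta)$$
and the other blocks are $O(\mu^m)$ for some $m\ge2q$.

Let $U_\mu$ be the solution operator on $[0,T]$ in these variables. By analyticity, $\|\rho_j(A_\theta)S_\theta(\tau)\|\le C\tau^{-m}$. Moreover, $\rho_j(A_\theta)S_\theta(\tau)\to p_j(A_\theta)S_\theta(\tau)$ in norm as $\mu\to\infty$, uniformly in $\theta$, because
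$$|(I-A_\theta/\mu\sigma)^{-1}v-v|\le C|A_\theta v|/\mu .$$
The same holds for $\rho_j'$. Each of the other blocks is adjacent to a factor $e^{-\mu\tau_k/2}$, and $\mu^me^{-\mu\tau/2}$ is bounded by $C\tau^{-m}$ and tends to zero. Hence \eqref{e21} holds for $U_\mu\to U\oplus0$, with $\omega_1(\tau)=C(1+|\log\tau|)$.

Fix $\mu$ so that $U_\mu$ satisfies \eqref{e20}. Now $|\log(\eta+\|U_\mu\|)|\le C(1+N(T))$, and so
$$\E(\eta+\|U_\mu\|)^\alpha\le1+\alpha\,\E\log(\eta+\|U_\mu\|)+C\alpha^2,\qquad0<\alpha<1 .$$
This gives \eqref{e8} for small $\alpha$. The change of variables and its inverse are bounded uniformly in $\theta$, so \eqref{e22} is $\gamma$-stable.
\end{proof}

\subsection{From Poisson sampling to one Brownian motion}

Write \eqref{e18} as
$$dZ+{\bf A}_\theta Z\,dt=\iota y(t-)\,dN,\qquad Z=(Y,z),\quad y=Jz,\quad\iota v=(0,v).$$
The operator ${\bf A}_\theta\iota$ and the $z$ component of ${\bf A}_\theta$ are bounded, uniformly in $\theta$. Fix $\alpha$ and $T$ as in \eqref{e8}, and let $q_0<e^{-\alpha\gamma T}$ be the supremum there. Set $a=\gamma+1$. We shall replace $y\,dN$ by $u\,dt$, where $u$ is the output of a linear stochastic filter with input $y$.

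Extend $\beta$ to a two-sided Brownian motion, and let $\mathcal F_{s,t}$ be generated by its increments in $[s,t]$. For $\Psi\in L^2(\mathcal F_{-\infty,0})$, let $\Psi_t$ be its time shift and let $\Psi_{s,t}=\E[\Psi_t|\mathcal F_{s,t}]$.

\medskip\noindent{\it Step 1. Rare marks of the Brownian path.}
Given $h,\delta>0$, call $t$ a mark if
$$\beta(t-\delta)=\max_{[t-2\delta,t]}\beta\quad\mbox{and}\quad\beta(t-\delta)-\beta(t)>h\sqrt\delta .$$
Almost surely the local maxima of $\beta$ have distinct values, so the marks are more than $\delta$ apart. They form a stationary point process. By scaling, its intensity is $\varrho(h)/\delta$, where $\varrho(h)>0$ and $\varrho(h)\to0$ as $h\to\infty$. We take $\delta=\varrho(h)/r$ and let $h\to\infty$.

Let $I_k$ be the indicator of a mark in $(k\delta,(k+1)\delta]$. Then $\E I_k=r\delta$, and $I_k$ is independent of $\{I_j;\ |j-k|\ge3\}$. A mark $t$ is a stopping time, and a further mark in $(t,t+3\delta]$ requires an oscillation of $\beta$ larger than $h\sqrt\delta$ on $[t,t+3\delta]$. Hence $\E I_kI_{k+j}=o(\delta)$ for $j=1,2$.

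By \cite[Theorem 2]{AGG}, the total variation distance from $(I_k)_{|k|\delta\le2T}$ to independent Poisson variables with the same means is at most a constant times
$$\sum_{|j-k|\le2}\E I_j\,\E I_k+\sum_{0<|j-k|\le2}\E I_jI_k=o(1).$$
Thus the marks in $[-T,T]$ converge in law to a Poisson process of rate $r$. Set
$$\Phi_t=\delta^{-1}{\bf1}\{\mbox{there is a mark in }(t-\delta,t]\},\qquad\Phi=\Phi_0.$$
The variable $\Phi_t$ is nonnegative, bounded and $\mathcal F_{t-3\delta,t}$-measurable, and its mean is $r$.

\medskip\noindent{\it Step 2. The filter.}
Expand $\Phi$ in iterated Ito integrals over $s_1<\dots<s_k<0$. Its kernels vanish for $s_1<-3\delta$. So $\Phi$ has finite norm in the Hilbert space obtained by inserting the weight $e^{2(a+1)|s_1|}$ in the Ito isometry. In the gap variables $s_2-s_1,\dots,-s_k$, this weight is a product. The kernels
$$e^{-a_1(s_2-s_1)}\cdots e^{-a_k(0-s_k)},\qquad a_1,\dots,a_k>a+1,$$
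are therefore total, by the uniqueness of the Laplace transform. Choose a finite linear combination $\Psi$ of a constant and of integrals with such kernels, within $\delta$ of $\Phi$ in the weighted norm. Then
\begin{equation}\label{e23}
\E|\Psi-\Phi|\le\delta,\qquad\E|\Psi-\Psi_{-\tau,0}|\le2r{\bf1}_{\{\tau<3\delta\}}+\delta e^{-(a+1)\tau},\quad\tau>0 .
\end{equation}

As in the bilinear realization of Volterra series \cite{Br}, associate with each kernel the chain
\begin{equation}\label{e24}
d\zeta_1=-a_1\zeta_1\,dt+y\,d\beta,\qquad d\zeta_l=-a_l\zeta_l\,dt+\zeta_{l-1}\,d\beta,\quad2\le l\le k .
\end{equation}
Let $\zeta$ collect all the chains. Let $u$ be the linear combination of $y$ and the last components of the chains, with the coefficients of $\Psi$. Together with
\begin{equation}\label{e25}
\dot Z+{\bf A}_\theta Z=\iota u,\qquad y=Jz,
\end{equation}
this is a system of the form \eqref{e7}. We prove that it is $\gamma$-stable for large $h$.

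Extend $y$ by zero to negative times, so that the measure $dy$ has the atom $y(0)$ at $0$. Solving \eqref{e24} and using the stochastic Fubini theorem, we find
\begin{equation}\label{e26}
u(t)=u^0(t)+\int_{[0,t]}\Psi_{s,t}\,dy(s).
\end{equation}
Here $\zeta^0(t)$ and $u^0(t)$ are the state and the output of the filter started from $\zeta(0)$ with zero input. Since the dimension of the filter is not controlled, we measure its state by its future output:
$$\|\zeta(0)\|_*=\E\int_0^\infty e^{at}\big(|u^0(t)|+\vp|\zeta^0(t)|\big)dt .$$
This is a finite norm for every $\vp>0$. The Markov property gives $\E\|\zeta^0(T)\|_*\le e^{-aT}\|\zeta(0)\|_*$.

\medskip\noindent{\it Step 3. Estimates independent of the filter.}
From now on, $C$ does not depend on $h$, $\Psi$, $\vp$ or $\theta$. Let $\mathcal V(t)=\E\int_{[0,t]}|dy|$. The variable $\Psi_{s,t}$ is independent of $\dot y(s)$, and $\E|\Psi_{s,t}|\le r+1$. So
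$$\E|u(t)|\le\E|u^0(t)|+(r+1)\mathcal V(t).$$
Also $|\dot y|\le C(|Z|+|u|)$. Gronwall's lemma yields
\begin{equation}\label{e27}
\mathcal V(T)+\E\sup_{[0,T]}|Z|\le C\big(|Z(0)|+\|\zeta(0)\|_*\big).
\end{equation}

The free output of the state $\zeta(T)-\zeta^0(T)$ is the response of the filter to the input $y{\bf1}_{[0,T]}$. By \eqref{e26}, at time $t>T$ it equals
$$\int_{[0,T]}(\Psi_{s,t}-\Psi_{T,t})\,dy(s).$$
The integrand is $\E[\Psi_t-\Psi_{T,t}|\mathcal F_{s,t}]$, whose $L^1$ norm is bounded by \eqref{e23} with $\tau=t-T$. The same formula applies to each component of $\zeta$, with a constant $C_\Psi$ depending on the filter. Hence
$$\E\|\zeta(T)-\zeta^0(T)\|_*\le(C\delta+C_\Psi\vp)\mathcal V(T).$$
Choosing $\vp=\delta/C_\Psi$, we obtain
\begin{equation}\label{e28}
\E\|\zeta(T)\|_*\le(e^{-aT}+C\delta)\|\zeta(0)\|_*+C\delta|Z(0)| .
\end{equation}

\medskip\noindent{\it Step 4. Comparison with the jump system.}
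Let $\zeta(0)=0$ and $|Z(0)|=1$. Since $\Phi_{s,t}=\Phi_t$ for $s\le t-3\delta$, formula \eqref{e26} gives $u(t)=\Phi_t\,y(t-3\delta)+e(t)$, where
$$e(t)=\int_{[0,t]}(\Psi_{s,t}-\Phi_{s,t})\,dy(s)+\int_{(t-3\delta,t]}\Phi_{s,t}\,dy(s).$$
By independence, \eqref{e23} and \eqref{e27}, we have
$$\E\int_0^T|e(t)|\,dt\le(T+3r)\delta\,\mathcal V(T)\le C\delta .$$

Let $Z^*$ solve \eqref{e18} from $Z(0)$, with jumps at the marks. Let $\Omega_m$ be the event that $[-\delta,T]$ contains at most $m$ marks, at distance more than $5\delta$ from each other and from $0$ and $T$. On $\Omega_m$, the term $\Phi_t\,y(t-3\delta)$ is a sum of pulses. The pulse after a mark $t_k$ has length $\delta$, and its integral is the mean of $y$ over $[t_k-3\delta,t_k-2\delta]$. This interval lies after the preceding pulse. Moreover, $z^*$ is Lipschitz between jumps, and $e^{-t{\bf A}_\theta}\iota$ is Lipschitz in $t$. Induction over the marks in the variation of constants formula gives
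$$|Z(T)-Z^*(T)|\le C_m\Big(\delta+\int_0^T|e(t)|\,dt\Big)\quad\mbox{on }\Omega_m .$$

For a fixed number of jumps, the same two properties show that $Z^*(T)$ is a bounded Lipschitz function of the jump times, uniformly in $\theta$ and $Z(0)$. By Step 1,
$$\E|Z^*(T)|^\alpha{\bf1}_{\Omega_m}\le q_0+o(1)$$
uniformly. By \eqref{e27} and H\"older's inequality, the complement of $\Omega_m$ contributes at most $C\,\mathbb P(\Omega_m^c)^{1-\alpha}$ to $\E|Z(T)|^\alpha$. Letting $h\to\infty$ and then $m\to\infty$, we conclude that
\begin{equation}\label{e29}
\E|Z(T)|^\alpha\le(q_0+o(1))|Z(0)|^\alpha\quad\mbox{if }\zeta(0)=0,
\end{equation}
uniformly in $\theta$.

Finally, let $\mathcal L=|Z|^\alpha+K\|\zeta\|_*^\alpha$ with $K>0$. By linearity, the subadditivity of $t\mapsto t^\alpha$, and \eqref{e27}--\eqref{e29},
$$\E\mathcal L(T)\le\big(q_0+o(1)+CK\delta^\alpha\big)|Z(0)|^\alpha+\big(C/K+(e^{-aT}+C\delta)^\alpha\big)K\|\zeta(0)\|_*^\alpha .$$
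Recall that $a>\gamma$. If we choose first $K$ and then $h$ large, both brackets are smaller than $e^{-\alpha\gamma T}$. For the resulting fixed filter, $\mathcal L$ is equivalent to $|(Z,\zeta)|^\alpha$. Iteration by the Markov property proves $\gamma$-stability, and with it Theorem \ref{t2}.\qed

\section{The Navier--Stokes system and the role of the noise}

Barbu \cite{B1} raised the question whether a Stratonovich controller designed for the linearized system stabilizes the Navier--Stokes equilibrium locally. For the controller of Theorem \ref{t1} this is so, uniformly over the family. Let $A$ be the Stokes operator and let $\mathcal W=D(A^{3/8})$.

\begin{theorem}\label{t8}
Let $R$ be given by Theorem \ref{t1}. There are $\vp,\alpha,C>0$ with the following property. Let $X_e$ be a steady solution of \eqref{e2} with $(\nu,X_e,X_e)\in\Theta$, let $x-X_e\in\mathcal W$ and let $0<\eta\le\vp$. Then, with probability at least $1-C(|x-X_e|_{\mathcal W}/\eta)^\alpha$, the mild solution of \eqref{e2} with the controller $R(X-X_e)\circ\dot\beta$ and $X(0)=x$ is global and satisfies
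$$|X(t)-X_e|_{\mathcal W}\le\eta e^{-\gamma t},\qquad t\ge0 .$$
\end{theorem}

Apart from $\Theta$, this controller uses only the $M$ set points $\<X_e,c_j\>$.

\begin{proof}
The difference $v=X-X_e$ solves \eqref{e4} with the additional drift $-B(v)$, where $B(v)=P(v\cdot\nabla)v$. Since $\mathcal W\subset L^4$, we have
$$|B(v)-B(w)|_{V^*}\le C(|v|_{\mathcal W}+|w|_{\mathcal W})|v-w|_{\mathcal W}.$$
Compose $B$ with the radial retraction of $\mathcal W$ onto its ball of radius $2\vp$. The resulting map vanishes at $0$ and has Lipschitz constant $C\vp$.

The operators $\cala_\theta$ and $\cala_\theta^*$ have domain $D(A)$, with uniformly equivalent graph norms. By interpolation, on bounded time intervals $e^{-t\cala_\theta}$ maps $\mathcal W$, $H$ and $V^*$ into $\mathcal W$ with norms at most $C$, $Ct^{-3/8}$ and $Ct^{-7/8}$. The factorization method and the contraction principle \cite{DZ} give a global solution $v_\vp$ of the truncated equation in $L^{10}(\Omega;C([0,T];\mathcal W))$. If $v_0$ is the linear solution with the same initial value, Gronwall's lemma gives, for $\vp\le1$,
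$$\E\sup_{[0,T]}|v_\vp|_{\mathcal W}^{10}\le C_T|v(0)|^{10}_{\mathcal W},\qquad\E\sup_{[0,T]}|v_\vp-v_0|_{\mathcal W}^{10}\le C_T\vp^{10}|v(0)|^{10}_{\mathcal W}.$$

The linear family is $\gamma$-stable in $H$ by the proof of Theorem \ref{t1}. Since $\E|v_0(1)|^2_{\mathcal W}\le C|v(0)|^2$, it is also $\gamma$-stable in $\mathcal W$. Hence $v_\vp$ satisfies \eqref{e8} in $\mathcal W$ for small $\vp$. As in the proof of \eqref{e5},
$$\E\sup_{t\ge0}\big(e^{\gamma t}|v_\vp(t)|_{\mathcal W}\big)^\alpha\le C|v(0)|_{\mathcal W}^\alpha .$$
On the event where $e^{\gamma t}|v_\vp(t)|_{\mathcal W}\le\eta$ for all $t$, the truncation is inactive. Chebyshev's inequality completes the proof.
\end{proof}

\begin{remark}\label{r9}
Theorem \ref{t2} is false with $G=0$. For $\dot Y=Y+\theta u$, $\theta=\pm1$, a deterministic closed loop \eqref{e7} has a monic characteristic polynomial of the form $(s-1)p(s)-\theta q(s)$. For one of the two signs it is nonpositive at $s=1$, and so it has a root in $[1,\infty)$. The mean of a solution of \eqref{e7} solves this deterministic system. Hence the restriction $\alpha<1$ cannot be removed either.
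\end{remark}

\begin{remark}\label{r10}
Noise can be indispensable for a parabolic equation even when all localized actuators and sensors are allowed. The proof of Theorem \ref{t1} applies, with $P=I$, to compact families of Dirichlet operators $-\partial_\xi^2+q(\xi)$, $q\in C[0,1]$, with $\calo_0=(0,1/2)$. Indeed, $\calo_0$ meets both components of $(0,1)\setminus\overline D$.

Choose a smooth function $w$ equal to $1-\xi$ near $[0,1/2]$ and to $\xi-1$ near $1$, with exactly one zero in $(0,1)$, near which it is affine. Set $A_0=-\partial^2_\xi$ and $A_1=A_0+w''/w$. Both operators are invertible, their Green functions agree on $\calo_0\times\calo_0$, and $A_1$ has exactly one negative eigenvalue.

Suppose that a bounded operator $K={\bf1}_{\calo_0}K{\bf1}_{\calo_0}$ made both semigroups $e^{-t(A_j+K)}$ exponentially stable. The homotopy $(A_0+s)^{-1}(A_j+K+s)$, $0\le s\le\infty$, would show that $A_0^{-1}A_j(I+A_j^{-1}K)$ has Leray--Schauder index $1$ for $j=0,1$. But the index of $I+A_j^{-1}K$ does not depend on $j$, while that of $A_0^{-1}A_j$ is $(-1)^j$. So no such deterministic feedback exists. We do not know whether a similar obstruction occurs for the Oseen--Stokes family.
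\end{remark}

\section{Conclusions}

For any compact set of viscosities and steady $C^1$ base flows, one linear static Stratonovich controller, with sensors and actuators in an arbitrary open set, stabilizes all the corresponding Oseen--Stokes systems almost surely at a prescribed rate. Given the sensor set points, it also stabilizes the corresponding Navier--Stokes equilibria locally in probability. More generally, under hypothesis (i), multiplicative white noise reduces simultaneous stabilization by a linear time-invariant compensator to the stabilizability and detectability of each system. The construction is qualitative. It gives no estimate of the rank $M$, of the gains or of the exponent $\alpha$ in terms of $\Theta$ and $\calo_0$.

\begin{thebibliography}{99}
\bibitem{ABF} P. Angot, C.-H. Bruneau, P. Fabrie, A penalization method to take into account obstacles in incompressible viscous flows, Numer. Math. 81 (1999) 497--520.
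\bibitem{A} L. Arnold, Stabilization by noise revisited, Z. Angew. Math. Mech. 70 (1990) 235--246.
\bibitem{ACW} L. Arnold, H. Crauel, V. Wihstutz, Stabilization of linear systems by noise, SIAM J. Control Optim. 21 (1983) 451--461.
\bibitem{AGG} R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. 17 (1989) 9--25.
\bibitem{B1} V. Barbu, Internal stabilization of the Oseen--Stokes equations by Stratonovich noise, arXiv:1104.4711 (2011).
\bibitem{B2} V. Barbu, The internal stabilization by noise of the linearized Navier--Stokes equation, ESAIM Control Optim. Calc. Var. 17 (2011) 117--130.
\bibitem{B3} V. Barbu, Stabilization of Navier--Stokes Flows, Springer, London, 2011.
\bibitem{BDP} V. Barbu, G. Da Prato, Internal stabilization by noise of the Navier--Stokes equation, SIAM J. Control Optim. 49 (2011) 1--20.
\bibitem{BHW} P. Benner, J. Heiland, S.W.R. Werner, Robust output-feedback stabilization for incompressible flows using low-dimensional $\mathcal H_\infty$-controllers, arXiv:2103.01608 (2021).
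\bibitem{BGMR} V. Blondel, M. Gevers, R. Mortini, R. Rupp, Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice, SIAM J. Control Optim. 32 (1994) 572--590.
\bibitem{Br} R.W. Brockett, Volterra series and geometric control theory, Automatica 12 (1976) 167--176.
\bibitem{CR} T. Caraballo, J.C. Robinson, Stabilisation of linear PDEs by Stratonovich noise, Systems Control Lett. 53 (2004) 41--50.
\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, 2nd ed., Cambridge University Press, 2014.
\bibitem{FLe} C. Fabre, G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes, Comm. Partial Differential Equations 21 (1996) 573--596.
\bibitem{FL} F. Flandoli, D. Luo, High mode transport noise improves vorticity blow-up control in 3D Navier--Stokes equations, Probab. Theory Related Fields 180 (2021) 309--363.
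\bibitem{G} L. Galeati, On the convergence of stochastic transport equations to a deterministic parabolic one, Stoch. Partial Differ. Equ. Anal. Comput. 8 (2020) 833--868.
\bibitem{GKR1} P.A. Guth, K. Kunisch, S.S. Rodrigues, Ensemble feedback stabilization of linear systems, arXiv:2306.01079 (2023).
\bibitem{GKR2} P.A. Guth, K. Kunisch, S.S. Rodrigues, Stabilization of uncertain linear dynamics: an offline-online strategy, arXiv:2307.14090 (2023).
\bibitem{H} J. Heiland, Convergence of coprime factor perturbations for robust stabilization of Oseen systems, arXiv:1911.00983 (2019).
\bibitem{KPT} P.P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985) 1088--1096.
\bibitem{K} P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.
\bibitem{LUW} C.-L. Lin, G. Uhlmann, J.-N. Wang, Optimal three-ball inequalities and quantitative uniqueness for the Stokes system, Discrete Contin. Dyn. Syst. 28 (2010) 1273--1290.
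\bibitem{M} D.E. Miller, Near optimal LQR performance for a compact set of plants, IEEE Trans. Automat. Control 51 (2006) 1423--1439.
\bibitem{ZB} C. Zhang, V. Blondel, Simultaneous stabilization using an LTI compensator with a sampler and hold, Internat. J. Control 57 (1993) 293--308.
\end{thebibliography}

\end{document}
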